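# How Many Clients Must Be Selected for Federated Policy Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Client selection lets a federated system train one policy on a few environments and deploy it on all of them. Existing analyses bound the error of particular selection rules. This paper determines how many clients the best rule needs, when the server keeps one weighted subset that must reproduce the population's average value of every policy to within $\epsilon H$, where $H$ is the effective horizon. Let the transition kernels have heterogeneity level $\kappa$ and affine dimension $d$. We prove that the worst-case number of clients is $\binom{d+\Theta(D)}{d}$ for an explicit $D$, with universal constants. For fixed $d$ and $\kappa H\ge 2$, this is $\Theta\big((\sqrt{\kappa H}\log\frac1\epsilon)^d\big)$, with no dependence on the number of clients, states or actions. Equally many are needed if we only ask that an optimal policy of the subset be near-optimal for the population. For unrestricted heterogeneity we also obtain the exact leading constant as $\epsilon\to0$. A polynomial-time algorithm attains the bounds, whereas selecting the clients nearest to the average environment can leave an error that does not decrease as more of them are added.

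## 1. Introduction

In Federated Reinforcement Learning (FRL), clients with different environments jointly learn a policy that maximizes their average return. Jin et al. (2022) analyzed this problem through the imaginary Markov Decision Process (MDP), whose kernel is the average of the clients' kernels. Later work quantified the effect of heterogeneity on federated Q-learning (Wang et al., 2025) and on federated policy gradient (Labbi et al., 2026).

A large system can train on only a few of its clients. Xie and Song (2023) bounded the error of federated approximate policy iteration in terms of the selected set, and concluded that clients near the imaginary MDP are preferable. Their bound includes a term of order $H^4$ times the population's heterogeneity, which no selection reduces. Other methods select by local loss (Cho et al., 2020), or choose a subset whose gradients approximate those of the population (Balakrishnan et al., 2022; Zhan et al., 2025). These results mix the loss caused by selection with the loss caused by a particular rule and optimizer. We isolate the former: *how many clients must be kept before the others can be ignored?*

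Standard arguments give only partial answers. Random sampling has error of order $K^{-1/2}$ with $K$ clients. Covering the kernels and applying the simulation lemma uses about $(\kappa H/\epsilon)^d$ clients. We show that the optimal error decays exponentially in $K^{1/d}$, and that the horizon enters through its square root.

The closest earlier result is in statistics. Ma et al. (2024) determined, up to constants, how many components are needed to approximate a Gaussian location mixture on the line. Their upper bound uses local moment matching, following Zhang (2009), and we borrow this idea. In our setting the observations are adaptive and the parameters range over an arbitrary convex body. We handle the body with a variant of Dubiner's metric, for which Dai and Prymak (2022) proved doubling and packing estimates. Their packing constant depends on the dimension, and we need it to be singly exponential. One of our lower bounds uses an estimate of Bernstein coefficients similar to the one that Vinayak et al. (2019) used for binomial mixtures.

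**Contributions.** We determine the necessary number of clients simultaneously in the dimension, heterogeneity, horizon and accuracy (Theorem 12). For unrestricted heterogeneity, we show that it is asymptotic to
$$\frac1{d!}\left(\frac{\log(1/\epsilon)}{\operatorname{arccosh}(1/\gamma)}\right)^d,$$
where $\gamma$ is the discount factor (Theorem 14). Both results hold for policy evaluation and for policy optimization. We also give an algorithm that attains them, and show that proximity to the imaginary MDP does not (Proposition 16).

## 2. Background

Section 2.1 describes the FRL model, and Section 2.2 defines the selection problem. Section 2.3 collects the published results that we use.

### 2.1 Federated Reinforcement Learning

We use the model of Xie and Song (2023). Client $n\in[N]$ has weight $q_n\ge0$, with $\sum_nq_n=1$, and a finite MDP $(\mathcal S,\mu,\mathcal A,P_n,\mathcal R,\gamma)$. Only the kernel $P_n$ depends on the client. Rewards lie in $[0,1]$, $\gamma\in[\frac12,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized.

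Let $V_n^\pi$ be the value function of $\pi$ at client $n$, and let $\eta_n(\pi)=\mathbb E_{s\sim\mu}V_n^\pi(s)$. The objective is $\eta=\sum_nq_n\eta_n$, and the average value function is $\bar V^\pi=\sum_nq_nV_n^\pi$. The imaginary MDP has kernel $\bar P=\sum_nq_nP_n$ and value function $V_I^\pi$. We write $\|\cdot\|$ for the sup-norm and its operator norm, and set
$$\kappa_{m,n}=\max_{s,a}\|P_m(\cdot|s,a)-P_n(\cdot|s,a)\|_1 .$$
The distance $\kappa_{n,I}$ from $P_n$ to $\bar P$ is defined in the same way.

**Definition 1.** Let $d\ge1$ and $\kappa\in(0,2]$. A *$(d,\kappa)$-system* is an FRL system whose kernels lie in an affine space of dimension at most $d$ and satisfy $\kappa_{m,n}\le\kappa$ for all $m,n$.

Every system is a $(d,2)$-system for some $d$. Clients that mix $d+1$ base models in different proportions, as in Modi et al. (2020), have dimension at most $d$ however large $\mathcal S$ is. Throughout, we write
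$$\lambda=\gamma\kappa H,\qquad \sigma=\frac{\lambda}{2+\lambda},\qquad L=\log\frac1\epsilon .$$

### 2.2 Client Selection

A *selection* is a probability vector $w$ on $[N]$, and its *size* is the number of its nonzero entries. The selected clients optimize $\eta_w=\sum_nw_n\eta_n$.

**Definition 2.** A selection $w$ is *$\epsilon$-accurate* if $\|\sum_nw_nV_n^\pi-\bar V^\pi\|\le\epsilon H$ for every $\pi$. It is *$\epsilon$-sufficient* if some maximizer $\pi$ of $\eta_w$ satisfies $\eta(\pi)\ge\max\eta-2\epsilon H$.

Given $d,\kappa,\gamma,\epsilon$, let $K_{\rm ev}$ be the least $K$ such that every $(d,\kappa)$-system has an $\epsilon$-accurate selection of size at most $K$. Define $K_{\rm opt}$ likewise for $\epsilon$-sufficient selections.

If $w$ is $\epsilon$-accurate, every policy that is $\alpha$-optimal for $\eta_w$ is $(\alpha+2\epsilon H)$-optimal for $\eta$. In particular, $K_{\rm opt}\le K_{\rm ev}$.

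### 2.3 Polynomials on Convex Bodies

For a convex body $E\subset\mathbb R^d$ and $z\in\mathbb C^d$, Siciak's extremal function is
$$G_E(z)=\sup\Big\{\frac{\log|p(z)|}{\deg p}:\ p\text{ a nonconstant polynomial},\ |p|\le1\text{ on }E\Big\}.$$
It is continuous and nonnegative. Polynomials of degree at most $k$ satisfy $|p(z)|\le e^{kG_E(z)}\max_E|p|$.

For $y$ in the interior of $E$, let $W(y)$ be the set of vectors $v$ for which some ellipse $\phi\mapsto c+(y-c)\cos\phi+v\sin\phi$ lies in $E$. This is a symmetric convex body, with polar $W(y)^\circ$.

**Proposition 3.**

(a) (Baran, 1988.) For the probability simplex $\Delta$ and complex $z$ with $\sum_iz_i=1$, we have $G_\Delta(z)=\operatorname{arccosh}\|z\|_1$.

(b) (Siciak, 1962.) If $f$ is holomorphic on $\{G_E<\tau\}$, its uniform distance $e_k(f)$ on $E$ from the polynomials of degree at most $k$ satisfies $\limsup_ke_k(f)^{1/k}\le e^{-\tau}$.

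(c) (Burns et al., 2010, Theorems 1.1 and 4.1.) The equilibrium measure of $E$ has density $d!\operatorname{vol}W(y)^\circ$, so $d!\int_E\operatorname{vol}W(y)^\circ\,dy=(2\pi)^d$.

(d) (Bourgain and Milman, 1987.) There is a universal $c_1>0$ with $\operatorname{vol}W\cdot\operatorname{vol}W^\circ\ge c_1^d/d!$ for all symmetric convex bodies $W\subset\mathbb R^d$.

(e) (Rogers and Shephard, 1957.) Every convex body $U\subset\mathbb R^d$ satisfies $\operatorname{vol}(U-U)\le4^d\operatorname{vol}U$.

## 3. Size of an Optimal Selection

We first construct accurate selections, and then construct systems in which no small selection is sufficient. The two bounds meet in Sections 3.3 and 3.4.

### 3.1 Federated Policy Evaluation

We compare clients by the Hellinger distance
$$h_{m,n}=\max_{s,a}\Big\|\sqrt{P_m(\cdot|s,a)}-\sqrt{P_n(\cdot|s,a)}\Big\|_2,$$
which satisfies $h_{m,n}^2\le\kappa_{m,n}$.

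**Definition 4.** Choose a maximal set of clients, called centers, with pairwise distances $h_{m,n}>\rho$. Form clusters by assigning each client to a center within distance $\rho$. A selection $w$ is *$(\rho,k)$-matched* if
$$\sum_{n\in\mathcal G}(w_n-q_n)\,p(P_n)=0$$
for every cluster $\mathcal G$ and every polynomial $p$ of degree at most $k$.

On a $d$-dimensional affine space these polynomials form a space of dimension $\binom{d+k}d$. By Carathéodory's theorem for cones, there is a matched selection with at most $\binom{d+k}d$ clients per cluster. When $\rho=\sqrt\kappa$ there is only one cluster, and the usual resolvent expansion gives the following bound.

**Lemma 5.** A $(\sqrt\kappa,k)$-matched selection is $2\lambda^{k+1}$-accurate.

This is useful only for $\lambda<1$. The next lemma has no such restriction.

**Lemma 6.** Consider any procedure that adaptively chooses $T$ state-action pairs, observes a transition from each, and outputs $Y\in[-1,1]$. Let $\mathbb E_nY$ be its mean output at client $n$. Every $(\rho,k)$-matched selection satisfies
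$$\Big|\sum_n(w_n-q_n)\mathbb E_nY\Big|\le2^{1-k}e^{12\rho^2T}.$$

Both lemmas are proved in Appendix A. It remains to count the clusters. The inequality $h_{m,n}^2\le\kappa_{m,n}$ and a volume argument give about $(\kappa/\rho^2)^d$ of them. The true number is the square root of this.

**Lemma 7.** There is a universal $C_0\ge1$ such that, for $0<\rho\le\sqrt\kappa$, every $(d,\kappa)$-system has at most $(C_0\sqrt\kappa/\rho)^d$ centers.

The proof is in Appendix B.

**Remark 8.** Lemma 6 also covers local training. Suppose $\kappa T\ge L+d$, and take $\rho^2=(L+d)/T$ and $k=\lceil20(L+d)\rceil$. This gives one selection of size $\big(O(\sqrt{\kappa T(L+d)}/d)\big)^d$ that serves every local learner using $T$ transitions. The upload of a client drawn from $w$ is within $\epsilon$ in total variation of the upload of a client drawn from $q$.

### 3.2 Federated Policy Optimization

A selection fails if some action benefits exactly the selected clients. Since all clients share the reward, such an action must tell them apart through their transitions.

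**Definition 9.** A *probe* for $N$ clients consists of parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ and independent finite-valued observations $X=(X_1,\dots,X_t)$. At client $n$, the law of each $X_i$ is an affine function of $\theta_n$. We call $t$ the *length*. The probe has *amplitude* $B$ if every $f:[N]\to[-1,1]$ can be written as $f(n)=\mathbb E_ng(X)$ with $|g|\le B$.

**Lemma 10.** Given such a probe and $1\le K<N$, there is a $(d,\kappa)$-system in which, for every selection $w$ of size at most $K$, every maximizer $\pi$ of $\eta_w$ satisfies
$$\max\eta-\eta(\pi)\ge\frac{N-K}{N}\cdot\frac{\sigma^tH}{8B}.$$

The proof is in Appendix C. Different parameter ranges call for different probes. For real $s\ge k$, let
$$\Phi(k,s)=\sup_{y\ge0}\frac{e^{ky}}{\cosh^sy}.$$

**Lemma 11.** Probes with the following parameters exist, for positive integers $t,u,m,k$.

| | Condition | Clients $N$ | Length | Amplitude |
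|---|---|---|---|---|
| (a) | $t\le d$ | $(\lfloor d/t\rfloor+1)^t$ | $t$ | $1$ |
| (b) | none | at least $(\sqrt u/9)^d$ | $ud$ | $2$ |
| (c) | $u\ge4m$ | $m^d$ | $ud$ | $(3e^{8m^2/u})^d$ |
| (d) | $t\ge k$ | $\binom{d+k}d$ | $t$ | $N(t+1)^{d+1}\Phi(k,t)$ |

The proof is in Appendix D.

### 3.3 Bounding the Number of Selected Clients

Define
$$D=\begin{cases}L/\log(e/\lambda),&\lambda\le1,\\[1mm] \min\big\{\lambda L,\ \sqrt{\lambda L(L+d)}\big\},&\lambda\ge1.\end{cases}$$

**Theorem 12.** There are universal constants $c,C>0$ such that, for all $d\ge1$, $\kappa\in(0,2]$, $\gamma\in[\frac12,1)$ and $0<\epsilon\le e^{-7}$,
$$\binom{d+\lfloor cD\rfloor}{d}\le K_{\rm opt}\le K_{\rm ev}\le\binom{d+\lfloor CD\rfloor}{d}.$$

The proof is in Appendix E.

**Remark 13.** For fixed $d$ and $\lambda\ge1$, both numbers are $\Theta((\sqrt{\kappa H}\,L)^d)$, with constants depending only on $d$. As $d$ grows from $L$ to $\lambda L$, the order of $D$ rises from $\sqrt\lambda L$ to $\lambda L$. The square-root saving therefore disappears when the dimension reaches $\kappa HL$, which is the order of the number of transitions in an episode that can be client-specific. In every regime, finding one good policy obeys the same law as evaluating all policies.

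### 3.4 The Leading Constant

**Theorem 14.** Fix $d,\kappa,\gamma$, and suppose that $\kappa=2$ or $d=1$. Let $\tau=\operatorname{arccosh}(1+2/\lambda)$, which equals $\operatorname{arccosh}(1/\gamma)$ when $\kappa=2$. As $\epsilon\to0$,
$$K_{\rm opt}\sim K_{\rm ev}\sim\frac1{d!}\Big(\frac L\tau\Big)^d.$$

The proof is in Appendix F.

**Remark 15.** The constant has a simple source. A value function extends holomorphically to complex kernels whose rows have $\ell_1$-norm below $1/\gamma$. By Proposition 3(a), these rows form exactly a sublevel set of the extremal function of the simplex. For $d=1$, $\kappa=2$ and $\gamma=0.99$, each decimal digit of accuracy asymptotically costs about 16 clients.

### 3.5 Connection to the Imaginary MDP

With $k=1$, Lemma 5 uses at most $d+1$ clients whose own imaginary MDP equals that of the population. The condition is on their average, and the individual clients may be far from $\bar P$. Asking each of them to be close can be harmful.

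**Proposition 16.** For every $N$ divisible by 3, there is a $(1,\kappa)$-system with $N$ equally weighted clients and the following properties. Some selection of size 2 is $0$-accurate. If $w$ is supported on the $2N/3$ clients with the smallest $\kappa_{n,I}$, then every maximizer of $\eta_w$ loses at least $\min\{1,\lambda\}H/36$ in $\eta$.

The proof is in Appendix C. The proposition concerns selection by proximity alone. The practical score of Xie and Song (2023) also contains a learning-potential term and changes between rounds.

## 4. Client Selection by Moment Matching

### 4.1 Implementation

Algorithm 1 computes a matched selection by the standard constructive proof of Carathéodory's theorem.

**Algorithm 1** (input: kernels $P_n$, weights $q$, radius $\rho$, degree $k$).

1. Compute affine coordinates $\theta_n\in\mathbb R^d$ of the kernels.
2. Pick centers greedily and form the clusters of Definition 4. Set $w=q$.
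3. While some cluster has more than $\binom{d+k}d$ clients of positive weight:
   - Find $v\ne0$, supported on those clients, with $\sum_nv_n\theta_n^\alpha=0$ for all multi-indices $|\alpha|\le k$.
   - Replace $w$ by $w-\beta v$, where $\beta=\min\{w_n/v_n:v_n>0\}$.
4. Return $w$.

The vector $v$ exists by a dimension count, and it has a positive entry because its entries sum to zero. Each update preserves the moments and removes a client. The number of arithmetic operations is thus polynomial in $N$, $|\mathcal S|$ and $|\mathcal A|$. Appendices E and F give the values of $\rho$ and $k$. The algorithm does not use the reward, so one selection serves every task on the same environments.

### 4.2 Limitations

The server needs the clients' kernels, or estimates of them, and it must be free to reweight the selected clients. The affine structure may be approximate. If each $P_n$ is within $\xi$ of a kernel $\hat P_n$ in every row, the simulation lemma shows that an $\epsilon$-accurate selection for the $\hat P_n$ is $(\epsilon+2\gamma\xi H)$-accurate for the $P_n$. However, a kernel that depends nonlinearly on one physical parameter can have large affine dimension.

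The lower bounds concern a fixed weighted objective, and do not cover rules that change the selection between rounds. They are worst-case over state and action spaces, and their action sets are large. Finally, selection does not remove the computational hardness of maximizing a weighted value (Steimle et al., 2021).

## 5. Conclusion

We determined how many clients are needed to stand in for a heterogeneous population in federated policy optimization. In fixed dimension, each direction of heterogeneity costs a factor of order $\sqrt{\kappa H}\log(1/\epsilon)$ once $\kappa H\ge2$. An optimal selection covers the population in Hellinger distance and matches its local moments. The leading constant for $d\ge2$ and $\kappa<2$ remains open.

# Appendices

## Appendix A. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Fix $\pi$ and let $E_n=\gamma(I-\gamma\bar P^\pi)^{-1}(P_n^\pi-\bar P^\pi)$, where $P^\pi$ denotes the state transition matrix under $\pi$. Then $E_n$ is affine in $P_n$, and $\|E_n\|\le\lambda$. Subtracting the Bellman equations gives $V_n^\pi=V_I^\pi+E_nV_n^\pi$. Iterating,
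$$V_n^\pi=\sum_{j=0}^kE_n^jV_I^\pi+E_n^{k+1}V_n^\pi .$$
The sum is a polynomial of degree at most $k$ in $P_n$, so it has the same average under $w$ and $q$. The last term has norm at most $\lambda^{k+1}H$. ∎

**Proof of Lemma 6.** Let $\omega=(s_i,a_i,s_i')_{i\le T}$ be the record of the procedure. Under a kernel $P$, the mean output is
$$F(P)=\sum_\omega y(\omega)\prod_{i=1}^Tc_i(s_i,a_i\mid\omega_{<i})\,P(s_i'|s_i,a_i).$$
The choice probabilities $c_i$ and the conditional mean output $y\in[-1,1]$ do not depend on $P$. The formula also defines $F$ for complex $P$. If every row has $\ell_1$-norm at most $b$, summing from the last step backward gives $|F(P)|\le b^T$.

Let client $n$ have center $m$, and put $P_\zeta=P_m+\zeta(P_n-P_m)$. Fix a row, and let $\alpha=\sqrt{P_m(\cdot|s,a)}$ and $\delta=\sqrt{P_n(\cdot|s,a)}-\alpha$. Then $\|\delta\|_2\le\rho$ and $2\langle\alpha,\delta\rangle=-\|\delta\|_2^2$. Coordinatewise,
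$$P_\zeta(\cdot|s,a)=(\alpha+\zeta\delta)^2+(\zeta-\zeta^2)\delta^2 .$$
For $|\zeta|=2$ it follows that
$$\|P_\zeta(\cdot|s,a)\|_1\le1+(4-\operatorname{Re}\zeta)\|\delta\|_2^2+6\|\delta\|_2^2\le1+12\rho^2 .$$

By Cauchy's estimate, the coefficient of $\zeta^j$ in $F(P_\zeta)$ has modulus at most $2^{-j}e^{12\rho^2T}$. For fixed $m$, this coefficient is a polynomial of degree at most $j$ in $P_n$. Setting $\zeta=1$ shows that, on each cluster, $F(P_n)$ is within $2^{-k}e^{12\rho^2T}$ of a polynomial of degree at most $k$. These polynomials cancel by Definition 4, and $\|w-q\|_1\le2$. ∎

## Appendix B. Proof of Lemma 7

Let $\Theta$ be the convex hull of the kernels. The claimed bound is at least 1 and nondecreasing in $d$, so we may assume that $\Theta$ is a convex body in $\mathbb R^d$. Corresponding rows of any two points of $\Theta$ are within $\kappa$ in $\ell_1$.

Let $\mathcal L$ be the set of affine functions that are nonnegative on $\Theta$. Define $\operatorname{dist}(x,y)$ as the least $r\ge0$ for which some witness $z\in\Theta$ satisfies
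$$\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\le r\sqrt{\ell(z)}\qquad\text{for all }\ell\in\mathcal L.\tag{1}$$
The choice $z=(x+y)/2$ works with $r=\sqrt2$, and the minimum exists by compactness.

**Step 1: balls.** Concavity of the square root gives
$$r_1\sqrt{\ell(z_1)}+r_2\sqrt{\ell(z_2)}\le(r_1+r_2)\sqrt{\ell\Big(\frac{r_1z_1+r_2z_2}{r_1+r_2}\Big)},$$
so $\operatorname{dist}$ satisfies the triangle inequality. The square of the left side of (1) is convex in $y$. Taking convex combinations of witnesses shows that $\operatorname{dist}(x,\cdot)^2$ is convex as well. It vanishes at $x$ and is at most 2. Hence, for $r>0$, the closed ball $U(x,r)\subset\Theta$ is convex, has positive volume, and satisfies
$$U(x,2r)-x\subset4\,(U(x,r)-x).\tag{2}$$

**Step 2: comparison with the Hellinger distance.** Let $r=\operatorname{dist}(x,y)$, with witness $z$. Let $p_x,p_y,p_z$ be the rows of these kernels at one pair $(s,a)$.

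The affine function $\theta\mapsto\langle\operatorname{sign}(p_x-p_y),p_\theta\rangle$ varies by at most $\kappa$ on $\Theta$. Subtracting its minimum gives $\ell\in\mathcal L$ with $\ell\le\kappa$. By (1),
$$\|p_x-p_y\|_1=\ell(x)-\ell(y)\le r\sqrt\kappa\cdot2\sqrt\kappa=2r\kappa .$$

Next let $a,b,c$ be corresponding entries of $p_x,p_y,p_z$, and let $u=|\sqrt a-\sqrt b|$. Each entry is a function in $\mathcal L$, so $u\le r\sqrt c$. Therefore
$$u^2\le ru\sqrt a+ru\sqrt{|c-a|}\le r|a-b|+\tfrac12u^2+\tfrac12r^2|c-a| .$$
Rearranging and summing over the entries gives $\|\sqrt{p_x}-\sqrt{p_y}\|_2^2\le4r^2\kappa+r^2\kappa$. Thus
$$h_{m,n}\le\sqrt{5\kappa}\,\operatorname{dist}(P_m,P_n).\tag{3}$$

**Step 3: a measure that gives every ball large mass.** On the interior of $\Theta$, put $\nu(dy)=dy/\operatorname{vol}W(y)$. Proposition 3(c) and (d) give $\nu(\Theta)\le(2\pi/c_1)^d$.

Let $0<r\le1$ and $U=U(x,r)$. Take $y\in U$ in the interior of $\Theta$, and $v\in W(y)$. Let $y_\phi=c+(y-c)\cos\phi+v\sin\phi$ be an ellipse in $\Theta$. Its center $c$ lies in $\Theta$. For $\ell\in\mathcal L$ we can write $\ell(y_\phi)=A+A'\cos(\phi-\phi_0)$ with $0\le A'\le A=\ell(c)$. Then
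$$\sqrt{\ell(y_\phi)}=\Big\|\Big(\sqrt{A-A'},\ \sqrt{2A'}\cos\tfrac{\phi-\phi_0}2\Big)\Big\|_2$$
is $\sqrt{\ell(c)}$-Lipschitz in $\phi$. So $\operatorname{dist}(y,y_\phi)\le|\phi|$, and $y_{\pm r}\in U(x,2r)$.

Since $y_r-y_{-r}=2v\sin r$ and $2\sin r\ge r$, (2) gives $rW(y)\subset4(U-U)$. By Proposition 3(e), $\operatorname{vol}W(y)\le(16/r)^d\operatorname{vol}U$. Integrating the reciprocal over $y\in U$ yields $\nu(U)\ge(r/16)^d$.

**Step 4: counting.** By (3), the balls of radius $r=\rho/(2\sqrt{5\kappa})$ around the centers are disjoint. There are therefore at most $(32\pi/(c_1r))^d$ centers. ∎

## Appendix C. Proofs of Lemma 10 and Proposition 16

**Proof of Lemma 10.** Let $q$ be uniform. There is one action for each $K$-element set $\mathcal C\subset[N]$, with $f_{\mathcal C}=\mathbf 1_{\mathcal C}$. There is also a safe action $a_0$, with $f_{a_0}\equiv(1+K/N)/2$. For each action $a$, choose $g_a$ with $|g_a|\le B$ and $\mathbb E_ng_a(X)=f_a(n)$.

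The states are the initial state $s_0$ and the tuples $(a;x_1,\dots,x_j)$ for $0\le j\le t$. Actions matter only at $s_0$, where $a$ leads to the tuple with $j=0$.

- A tuple with $j<t$ is unchanged with probability $1-\kappa/2$. Otherwise a draw of $X_{j+1}$ from the client's law is appended.
- A tuple with $j=t$ is absorbing and pays $(1+g_a(x)/B)/2$ per step. All other rewards are zero.

The kernels are affine in $\theta_n$, and their rows differ by at most $\kappa$ in $\ell_1$. So this is a $(d,\kappa)$-system.

The $t$ waiting times are independent of each other and of $X$. The expected discount over each is
$$\frac{\gamma\kappa/2}{1-\gamma(1-\kappa/2)}=\sigma .$$
Hence
$$\eta_n(\pi)=\frac{\gamma\sigma^tH}2\Big(1+\frac1B\sum_a\pi(a|s_0)f_a(n)\Big).$$

If $w$ has size at most $K$, some $\mathcal C$ contains its support, and the $w$-average of $f_{\mathcal C}$ is 1. Since $f_{a_0}<1$, no maximizer of $\eta_w$ uses $a_0$. Under $q$, every $f_{\mathcal C}$ has average $K/N$, which is less than $f_{a_0}$ by $(N-K)/(2N)$. The loss is therefore $\gamma\sigma^tH(N-K)/(4BN)$, and $\gamma\ge\frac12$. ∎

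**Proof of Proposition 16.** Give $2N/3$ clients type 0 and the others type 1. Use the transitions above with $t=1$, where $X_1$ is the client's type, and with two actions. At the absorbing states, the first action's branch pays $\mathbf 1\{X_1=0\}$ and the second's pays $5/6$.

One client of each type, with weights $2/3$ and $1/3$, reproduces $\bar V^\pi$ exactly. Type 0 has $\kappa_{n,I}=\kappa/3$, and type 1 has $\kappa_{n,I}=2\kappa/3$. Any selection of type 0 clients strictly prefers the first action. It loses $\gamma\sigma H(\frac56-\frac23)$, and $\sigma\ge\min\{1,\lambda\}/3$. ∎

## Appendix D. Proof of Lemma 11

We first record two facts about $\Phi$. For $v=k/s<1$, the concave function $ky-s\log\cosh y$ is maximized at $\tanh y=v$. This gives
$$\log\Phi(k,s)=\tfrac s2\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big]\le k^2/s,\tag{4}$$
using $\log(1+x)\le x$. The bound also holds at $s=k$, where $\Phi=2^k$.

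**Lemma 17.** Let $p$ be a real polynomial of degree at most $k$ with $|p|\le1$ on the probability simplex $\Delta\subset\mathbb R^{d+1}$, and let $t\ge k\ge1$. Let $\alpha$ be the count vector of $t$ independent draws from $\theta\in\Delta$. There is a unique $g$ with $\mathbb E_\theta g(\alpha)=p(\theta)$ on $\Delta$. It depends linearly on $p$ and satisfies
$$|g|\le(t+1)^{d+1}\Phi(k,t).$$
If $d=1$ and $t\ge2k$, then also $|g|\le3e^{2k^2/t}$.

**Proof.** Let $F$ be the unique homogeneous polynomial of degree $t$ that equals $p$ on $\Delta$. The condition on $g$ says that $F(z)=\sum_{|\alpha|=t}g(\alpha)\binom t\alpha z^\alpha$, which determines $g$ linearly.

Fix $\alpha$, and put $x=\alpha/t$ and $b=\binom t\alpha x^\alpha$. Let $z_j=x_je^{i\phi_j}$ with independent uniform phases, and let $Z=|\sum_jz_j|$. Almost surely $Z>0$. Extracting a Fourier coefficient gives $b|g(\alpha)|\le\mathbb E|F(z)|$. The vector $z/\sum_jz_j$ has $\ell_1$-norm $1/Z$, so Proposition 3(a) gives
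$$b|g(\alpha)|\le\mathbb E\big[Z^te^{k\operatorname{arccosh}(1/Z)}\big].\tag{5}$$
The right side is at most $\Phi(k,t)$. Also $b\ge(t+1)^{-(d+1)}$ (Cover and Thomas, 2006, Theorem 11.1.3). This proves the first bound.

Now let $d=1$ and $t\ge2k$. If $x$ is a vertex, then $g(\alpha)=p(x)$. Otherwise put $v=tx_1x_2$, so that $b\ge1/\sqrt{8v}$ (Cover and Thomas, 2006, Lemma 17.5.1). The phase difference $\phi$ is uniform on $[-\pi,\pi]$, and $Z^2=1-4x_1x_2\sin^2(\phi/2)$. Hence
$$\mathbb EZ^{t/2}\le\frac1{2\pi}\int_{\mathbb R}e^{-v\phi^2/\pi^2}d\phi=\frac{\sqrt\pi}{2\sqrt v}.$$
By (4) and (5), $|g(\alpha)|\le\Phi(k,t/2)\,\mathbb EZ^{t/2}/b\le\sqrt{2\pi}\,e^{2k^2/t}$. ∎

We now construct the four probes.

**(a)** The clients are the words of length $t$ over an alphabet of size $\lfloor d/t\rfloor+1$, and $X_i$ is the $i$-th letter. The $t$ laws lie in a product of simplices of total dimension $t\lfloor d/t\rfloor\le d$. Take $g=f$.

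**(b)** Take a maximal subset of $[0,1]^d$ with pairwise Euclidean distances greater than $2\sqrt{d/u}$. The balls of this radius around its points cover the cube. Each has volume at most $(2\sqrt{2\pi e/u})^d$, so $N\ge(\sqrt u/9)^d$.

For each coordinate of $\theta$, observe $u$ Bernoulli variables with that mean. The empirical mean $\hat\theta$ satisfies $\mathbb E\|\hat\theta-\theta\|_2^2\le d/(4u)$. By Markov's inequality, the client $\hat n$ nearest to $\hat\theta$ is the true one with probability at least $3/4$. The matrix $M_{nm}=\Pr_n(\hat n=m)$ thus satisfies $\|I-M\|\le\frac12$, so $\|M^{-1}\|\le2$. Take $g=(M^{-1}f)(\hat n)$.

**(c)** Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial $T_m$. The classical Hermite–Fejér polynomials
$$\psi_j(x)=(1-xx_j)\Big(\frac{T_m(x)}{m(x-x_j)}\Big)^2$$
have degree less than $2m$, are nonnegative on $[-1,1]$, sum to 1, and satisfy $\psi_j(x_i)=\mathbf 1\{i=j\}$. Rescale the interval to $[0,1]$. Let the clients be the $m^d$ points of the product grid, with observations as in (b).

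The polynomial $p(\theta)=\sum_{j\in[m]^d}f(j)\prod_i\psi_{j_i}(\theta_i)$ interpolates $f$ and is bounded by 1 on the cube. Apply the second bound of Lemma 17, with $k=2m$ and $t=u$, to one variable at a time. Each application multiplies the sup-norm by at most $3e^{8m^2/u}$ and does not raise the degrees in the other variables. The result is an unbiased estimator of $p$ with the stated bound.

**(d)** Choose $N=\binom{d+k}d$ points of $\Delta$ that maximize the absolute Vandermonde determinant for degree $k$. By Cramer's rule, their Lagrange polynomials are bounded by 1 on $\Delta$. So every $f$ has an interpolant of degree at most $k$ bounded by $N$. Observe $t$ draws from $\theta_n$ and apply the first bound of Lemma 17. ∎

## Appendix E. Proof of Theorem 12

We use $L\ge7$ and the inequalities $(1+k/d)^d\le\binom{d+k}d\le(e(1+k/d))^d$, which also hold with $d$ and $k$ exchanged.

### E.1 Upper Bound

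Suppose that $\lambda\le1/e$. Take $\rho=\sqrt\kappa$ and $k=\lfloor\log(2/\epsilon)/\log(1/\lambda)\rfloor$. Lemma 5 gives an $\epsilon$-accurate selection of size at most $\binom{d+k}d$, and $k\le4D$.

Now suppose that $\lambda>1/e$. Set
$$M=\min\{\lambda L,L+d\},\qquad\rho^2=\frac{\kappa M}{\lambda L},\qquad k=\lfloor80M\rfloor,\qquad T=\lceil H\log(4/\epsilon)\rceil .$$
Then $M\ge L/e$ and $\sqrt{\lambda LM}\le2D$. Also $T\le2HL$ and $\gamma\ge\frac12$, so $\rho^2T\le4M$. Since $k\ge75M\ge\log_2(4/\epsilon)+48M/\log2$, we have $2^{1-k}e^{12\rho^2T}\le\epsilon/2$.

Apply Lemma 6 to the discounted reward of the first $T$ steps, divided by $H$. The remaining reward lies between 0 and $\gamma^TH\le\epsilon H/4$. So a $(\rho,k)$-matched selection is $\epsilon$-accurate.

If $M=\lambda L$, there is one cluster and $k\le160D$, as required. If $M=L+d$, Lemma 7 bounds the size by
$$\Big(C_0\sqrt{\frac{\lambda L}M}\Big)^d\Big(\frac{81eM}d\Big)^d\le\Big(\frac{CD}d\Big)^d\le\binom{d+\lfloor CD\rfloor}d,\qquad C=162eC_0 .$$

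### E.2 Lower Bound

Let $c=10^{-4}$ and $k=\lfloor cD\rfloor$. We may assume that $k\ge1$. Put $\Lambda=\log(1/\sigma)=\log(1+2/\lambda)$. We have $\Lambda\le2/\lambda$ always, and $\Lambda\le2\log(e/\lambda)$ for $\lambda\le1$. Hence $D\Lambda\le2L$.

It suffices to find a probe with
$$N\ge2\binom{d+k}d\qquad\text{and}\qquad\Gamma:=t\Lambda+\log B\le L/2.\tag{6}$$
Indeed, Lemma 10 with $K=\lfloor N/2\rfloor$ then gives a loss of at least $\sqrt\epsilon H/16>2\epsilon H$, so $K_{\rm opt}>N/2$.

**Case 1: $k\le d/8$.** Use probe (a) with $t=8k$, and let $y=\lfloor d/t\rfloor+1\ge2$. Then $\binom{d+k}d\le(e(1+8y))^k\le(24y)^k$, while $N=y^{8k}\ge(128y)^k$. Also $\Gamma=8k\Lambda\le16cL$.

In the remaining cases $k>d/8$. Put $m=\lceil49k/d\rceil$. Then
$$m^d\ge(18ek/d)^d\ge2\binom{d+k}d,\qquad md\le57k\le57cD .$$
Each probe below has at least $m^d$ clients, so only $\Gamma$ needs to be checked.

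**Case 2: $\lambda\le1$.** Use probe (c) with $u=4m$. Then $\log B\le4md$. Since $D\le L$,
$$\Gamma\le4md(\Lambda+1)\le684cL .$$

**Case 3: $\lambda>1$ and $d\le L/8$.** Use probe (c) with $u=4m\lceil\sqrt\lambda\rceil$. Since $D\le2\sqrt\lambda L$,
$$\Gamma\le\frac{16md}{\sqrt\lambda}+\frac{2md}{\sqrt\lambda}+d\log3\le2052cL+\frac L4 .$$

**Case 4: $\lambda>1$ and $d>L/8$.** Use probe (b) with $u=81m^2$. Since $D^2\le9\lambda Ld$,
$$\Gamma\le\frac{162(md)^2}{\lambda d}+\log2\le1458(57c)^2L+\frac L{10}.$$

In every case (6) holds. ∎

## Appendix F. Proof of Theorem 14

### F.1 Lower Bound

Fix $\delta\in(0,1)$. Let $k=\lfloor(1-\delta)L/\tau\rfloor$, $s=k/\tanh\tau$ and $t=\lceil s\rceil$. The supremum defining $\Phi(k,s)$ is attained at $y=\tau$, and $\cosh\tau=1/\sigma$. Hence
$$\Phi(k,t)\le\Phi(k,s)=e^{k\tau}\sigma^s\le e^{k\tau}\sigma^{t-1}.$$

Apply Lemma 10 to probe (d), with $K=N-1$. The loss is at least
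$$\frac{\sigma e^{-k\tau}H}{8N^2(t+1)^{d+1}}.$$
Here $e^{-k\tau}\ge\epsilon^{1-\delta}$, and the denominator grows polynomially in $L$. So the loss exceeds $2\epsilon H$ for small $\epsilon$, and $K_{\rm opt}\ge N\ge k^d/d!$. Letting $\delta\to0$ gives the lower bound.

### F.2 Upper Bound

Let $\Theta$ be the convex hull of the kernels, and write $P_\theta$ for the kernel with affine coordinates $\theta$. We first note that
$$P_\theta=(1-\tfrac\kappa2)\,Q+\tfrac\kappa2\,Q_\theta,\tag{7}$$
where $Q$ is a fixed kernel, and $Q_\theta$ is affine in $\theta$ and is a kernel for $\theta\in\Theta$. This is trivial if $\kappa=2$. If $d=1$, then $\Theta$ is a segment. In each row, the entrywise minimum of its two endpoints has mass at least $1-\kappa/2$. Scaling it to exactly this mass gives the first term of (7).

We may take $\Theta$ to have dimension $d$, since the same argument covers each smaller dimension. By John's theorem, we can choose coordinates with $\mathbb B\subset\Theta\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball.

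Fix $0<\xi<\tau/3$, and define $\delta$ by $1+2\delta=\cosh\xi$. In a fixed grid of cubes of diameter $\delta$, let $E$ be the convex hull of the cubes that meet $\Theta$. Then $\Theta\subset E\subset(1+\delta)\Theta$. Moreover, $E$ belongs to a finite family that depends only on $d$ and $\xi$.

Extend $Q_z$ and $P_z$ affinely to $z\in\mathbb C^d$, and let $r(z)$ be a row of $Q_z$. Its entries sum to 1. Since $r((1+\delta)\theta)=(1+\delta)r(\theta)-\delta r(0)$, we have $\|r\|_1\le\cosh\xi$ on $E$.

Let $p$ have degree $j$ and be bounded by 1 on the simplex. By Proposition 3(a), $|p\circ r|\le e^{j\xi}$ on $E$. Therefore $|p(r(z))|\le e^{j(\xi+G_E(z))}$ for all $z$. Taking the supremum over $p$ and using Proposition 3(a) again,
$$\operatorname{arccosh}\|r(z)\|_1\le\xi+G_E(z).$$
On $\Omega=\{G_E<\tau-2\xi\}$, every row of $\gamma P_z$ thus has $\ell_1$-norm at most
$$\beta:=\gamma\big(1-\tfrac\kappa2+\tfrac\kappa2\cosh(\tau-\xi)\big)<\gamma\big(1+\tfrac\kappa\lambda\big)=1 .$$
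So the Neumann series for the value function converges on $\Omega$. For each $\pi$ and $s$, it defines a holomorphic function $z\mapsto V_z^\pi(s)$ bounded by $1/(1-\beta)$.

Consider the seminorms $f\mapsto e^{k(\tau-3\xi)}e_k(f)$ on the Banach space of bounded holomorphic functions on $\Omega$. They are continuous, and they are pointwise bounded in $k$ by Proposition 3(b). The uniform boundedness principle makes them uniformly bounded.

Only finitely many sets $E$ occur. Hence there is a constant $A=A(d,\kappa,\gamma,\xi)$ such that, in every $(d,\kappa)$-system, each function $\theta\mapsto V_\theta^\pi(s)$ is within $Ae^{-k(\tau-3\xi)}$ on $\Theta$ of a polynomial of degree at most $k$.

A $(\sqrt\kappa,k)$-matched selection is therefore $\epsilon$-accurate for some $k=L/(\tau-3\xi)+O(1)$. Its size is at most $\binom{d+k}d\sim k^d/d!$. Letting $\xi\to0$ completes the proof. ∎
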